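# Optimal block scheduling for multi-block separable convex programming: sharp complexity of deterministic adaptive methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-block variants of the alternating direction method of multipliers (ADMM) differ in which blocks they update together and in what order. We determine what can be achieved by any deterministic method that solves at most $q$ proximal subproblems per round and may choose the blocks from everything it has observed. The problems have $m\ge 2$ convex blocks of unrestricted dimension, coefficient matrices of norm at most one, and a solution within distance $R$ of the starting point. The error is the objective gap plus $M$ times the infeasibility. For linearized subproblems and every $1\le q\le m$, the least number of rounds that guarantees error $\varepsilon$ is $\lceil CMR/\varepsilon\rceil$, up to fewer than $\lceil m/q\rceil$ additional rounds. The constant $C$ is explicit, and $C^2=m^3/(12q^2)+m/6$ when $q$ divides $m$. For exact subproblems with matrices of full column rank, the same holds when $q\ge2$ divides $m$, and it holds with $C^2=m(m^2-1)/12$ when $q=1$. The upper bounds are attained by a method with a fixed periodic schedule. In these cases, therefore, adaptive block selection saves less than one sweep in the worst case, whatever the accuracy. The lower bounds rest on an online exchange argument that rebuilds the hard instance while the method runs.

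**Key words.** Alternating direction method of multipliers; Convex programming; Linearized technique; Adaptive block selection; Lower bound; Complexity

## 1 Introduction

We study the separable convex program

$$
\min\ \theta(x):=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\qquad \mathcal Ax:=\sum_{i=1}^m A_ix_i=b, \tag{1}
$$

where $m\ge2$, the $f_i$ are closed proper convex functions on Euclidean spaces, and the $A_i$ are matrices. After translating and rescaling the blocks, we take the origin as the starting point and assume

$$
\|A_i\|\le1\ \ (i=1,\dots,m),\qquad \text{(1) has a solution }x^*\text{ with }\|x^*\|\le R. \tag{2}
$$

Given $M>0$, the error of a point $x$ is

$$
\operatorname{Err}(x)=\theta(x)-\theta(x^*)+M\|\mathcal Ax-b\|.
$$

If (1) has a Lagrange multiplier of norm at most $M/2$, this bounds both $|\theta(x)-\theta(x^*)|$ and $\frac M2\|\mathcal Ax-b\|$.

ADMM-type methods access $f_i$ through *linearized* or *exact* subproblems, which are respectively

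$$
\min_{x_i}\ hf_i(x_i)+\tfrac12\|x_i-v\|^2\qquad\text{and}\qquad \min_{x_i}\ hf_i(x_i)+\tfrac12\|A_ix_i-v\|^2\qquad(h>0). \tag{3}
$$

A basic design question is which of these subproblems to solve together, and in what order.

On the one hand, many schedules have been analyzed individually. The direct Gauss–Seidel extension of ADMM can diverge [2], whereas the Jacobi scheme converges with large enough proximal terms [3]. Bai et al. [4] update two groups in succession, with parallel updates inside each group. Chang, Bai and Liu [1] linearize the second group. Following the two-block result of He, Ma and Yuan [5], they look for the smallest proximal parameter that preserves convergence, with the aim of making the method as fast as possible. Xu [6] mixes Jacobi and Gauss–Seidel information, Xiao, Xiao and Sun [7] study the worst-case behavior of symmetrized orders, and Bassett and Barkley [8] design splittings by semidefinite programming. Each of these works concerns a prescribed family of algorithms.

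On the other hand, oracle lower bounds apply to all algorithms. They are known for linear equations [9] and bilinear saddle-point problems [10], and with the exact constant for smooth convex minimization [11]. The closest work is that of Woodworth and Srebro [12] on the related dual problem of minimizing a sum of Lipschitz functions with proximal oracles. They allow the components to be selected adaptively. They find the deterministic complexity up to a constant factor, and show that randomization can improve it by a factor of order $\sqrt m$. Bounds of this precision cannot distinguish Jacobi sweeps, Gauss–Seidel sweeps and deterministic greedy rules.

We consider the following class of methods. A *$q$-processor method* knows $A_1,\dots,A_m,b,M,R$ and runs for $n$ rounds. In each round it submits at most $q$ subproblems simultaneously, and receives their minimizers and the values of the $f_i$ there. **The choice of blocks**, the data $(v,h)$ and the final output are arbitrary deterministic functions of the earlier answers. There are two settings.

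- In *setting L*, the problems satisfy (2) and the subproblems are linearized.
- In *setting E*, the $A_i$ also have full column rank, and both subproblems in (3) are allowed.

Let $\varepsilon_L(n)$ and $\varepsilon_E(n)$ be the infimum, over $q$-processor methods, of the supremum of the output error over all such problems in all dimensions. For $1\le q\le m$, put

$$
t=\lfloor m/q\rfloor,\qquad T=\lceil m/q\rceil,\qquad q_t=(t+1)q-m,\qquad q_{t+1}=m-tq.
$$

Then $q_t+q_{t+1}=q$ and $tq_t+(t+1)q_{t+1}=m$. Define

$$
C^2=\sum_{p\in\{t,t+1\}}q_p\,\frac{p(p^2+2)}{12},\qquad C_0^2=\sum_{p\in\{t,t+1\}}q_p\,\frac{p(p^2-1)}{12}=C^2-\frac m4. \tag{4}
$$

**Theorem 1.** *Let $m\ge2$, $1\le q\le m$ and $n\ge T$.*

1. *In setting L,*
$$
\frac{CMR}{n}\le\varepsilon_L(n)\le\frac{CMR}{n-T+1}. \tag{5}
$$
2. *If $q\ge2$ divides $m$, then $\varepsilon_E(n)$ also satisfies (5).*
3. *If $q=1$, then $\varepsilon_E(n)$ satisfies (5) with $C$ replaced by $C_0=\sqrt{m(m^2-1)/12}$.*
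4. *For every other $q$, we have $C_0MR/n\le\varepsilon_E(n)\le CMR/(n-T+1)$.*

The upper bounds come from the method below. Its input consists of sets $S_k\subset\{1,\dots,m\}$, weights $w_{ik}\ge0$ that vanish for $i\notin S_k$, and step sizes $h_{ik}$, all specified in Section 3.2. We write

$$
W_i^k=\sum_{j\le k}w_{ij},\qquad \overline W^k=\frac1m\sum_iW_i^k,\qquad \omega_i^k=W_i^k-\overline W^k,
$$

and require that $W_1^n=\dots=W_m^n=:\ell>0$.

> **Algorithm 1 (a scheduled splitting method for problem (1))**
>
> **Step 0.** Set $\eta=R/M$, $u_i=0$, $G_i=0$, $X=0$ and $k=1$. Take $D_i=I-A_i^{\mathsf T}A_i$ for the linearized version and $D_i=0$ for the exact version.
>
> **Step 1.** With $\overline G=\frac1m\sum_iG_i$, compute
> $$\lambda^k=\frac{\overline W^{k-1}b-X-\sum_i\omega_i^{k-1}G_i}{1-\|\omega^{k-1}\|^2},\qquad y_i^k=\frac bm-G_i+\overline G+\omega_i^{k-1}\lambda^k.$$
> Take $\lambda^k=0$ if the denominator vanishes.
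>
> **Step 2.** In parallel for all $i$ with $w:=w_{ik}>0$, and with $h:=h_{ik}$, compute
> $$x_i^k=\arg\min_{x_i}\ \eta hf_i(x_i)+\tfrac12\|A_ix_i-y_i^k-h\lambda^k\|^2+\tfrac12\|x_i-u_i\|_{D_i}^2$$
> and $g_i^k=\lambda^k+(y_i^k-A_ix_i^k)/h$. Add $wg_i^k$ to $G_i$, add $wA_ix_i^k$ to $X$, and add $\frac wh(x_i^k-u_i)$ to $u_i$.
>
> **Step 3.** If $k<n$, increase $k$ and return to Step 1. Otherwise output $\hat x_i=\ell^{-1}\sum_kw_{ik}x_i^k$.

In the linearized version, Step 2 is the first subproblem in (3), with $v=u_i+A_i^{\mathsf T}(y_i^k+h\lambda^k-A_iu_i)$.

The paper makes three contributions. The first and main one is a sharp lower bound that holds under adaptive block selection. An instance tailored to a given schedule cannot provide this, because an adaptive method changes its schedule with the instance. We instead modify the instance online, by exchanges that never increase the norm of its solution. The second is an optimal schedule for every number of processors in setting L. When $q$ does not divide $m$, it consists of two concurrent cycles with different periods. The third is a limit on the benefit of sequential updating. For equal numbers of subproblems, no deterministic method improves on the best Jacobi method by more than the factor $\sqrt{3m^2/(m^2-1)}$ in worst-case error.

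Section 2 interprets Algorithm 1 through a quadratic potential. Section 3 proves Theorem 1. Section 4 treats Jacobi and two-group schemes, and Section 5 concludes.

## 2 A potential-function interpretation

In the spirit of dual averaging [13], we collect the past subproblems in one function. For $y=(y_1,\dots,y_m)$ with $\sum_iy_i=b$, and for arbitrary $\lambda$, let

$$
\Psi_k(y,\lambda)=\tfrac12\|y\|^2+\tfrac12\|\lambda\|^2-\sum_{j\le k}\sum_iw_{ij}\langle g_i^j-\lambda,\ A_ix_i^j-y_i\rangle.
$$

Terms with zero weight are omitted throughout. The quadratic part of $\Psi_k$ is $\frac12Q_k$, where

$$
Q_k(y,\lambda)=\|y\|^2+\|\lambda\|^2-2\sum_iW_i^k\langle\lambda,y_i\rangle.
$$

We call the parameters *admissible* if $h_{ik}>0$ whenever $w_{ik}>0$ and, for each $k$,

$$
Q_{k-1}(y,\lambda)\ge\sum_i\frac{w_{ik}}{2h_{ik}}\|y_i+h_{ik}\lambda\|^2\qquad\text{whenever }\sum_iy_i=0. \tag{6}
$$

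For the linearized version we also require $w_{ik}\le2h_{ik}$. Since (6) separates over coordinates, it suffices to check it for scalar $y_i$ and $\lambda$.

**Lemma 1 (Prediction step).** *If $\Psi_{k-1}$ is bounded below, then $(y^k,\lambda^k)$ minimizes it.*

*Proof.* A quadratic function that is bounded below on an affine space is convex and attains its minimum. With $G_i$ and $X$ as at the start of round $k$, the stationarity conditions are

$$
y_i+G_i-W_i^{k-1}\lambda\ \text{ is independent of }i,\qquad \lambda+X-\sum_iW_i^{k-1}y_i=0,\qquad\sum_iy_i=b.
$$

The first and third conditions give the formula for $y_i$ in Step 1. The second then becomes

$$
(1-\|\omega^{k-1}\|^2)\lambda=\overline W^{k-1}b-X-\sum_i\omega_i^{k-1}G_i.
$$

This equation is solvable because a minimizer exists. If its coefficient vanishes, every $\lambda$ solves it. □

**Lemma 2 (Correction step).** *For admissible parameters, $\Psi_k\ge0$ for $k=0,\dots,n$.*

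*Proof.* Clearly $\Psi_0\ge0$. Suppose that $\Psi_{k-1}\ge0$, and put $y'=y-y^k$ and $\lambda'=\lambda-\lambda^k$. Then $\sum_iy_i'=0$, and Lemma 1 gives $\Psi_{k-1}(y,\lambda)\ge\frac12Q_{k-1}(y',\lambda')$.

Let $\delta_i=A_ix_i^k-y_i^k$. The inequality $\langle a,a'\rangle\ge-\frac14\|a-a'\|^2$ yields

$$
-w_{ik}\langle g_i^k-\lambda,A_ix_i^k-y_i\rangle=\frac{w_{ik}}{h_{ik}}\langle\delta_i+h_{ik}\lambda',\ \delta_i-y_i'\rangle\ge-\frac{w_{ik}}{4h_{ik}}\|y_i'+h_{ik}\lambda'\|^2.
$$

Summing over $i$ and using (6) gives $\Psi_k\ge0$. □

## 3 Complexity analysis

### 3.1 Basic properties

**Lemma 3.** *For admissible parameters, Algorithm 1 satisfies $\operatorname{Err}(\hat x)\le MR/\ell$. This holds for the linearized version in setting L and for the exact version in setting E.*

*Proof.* Consider one update, with weight $w$ and step size $h$, and let $u_i,u_i^+$ be the values of $u_i$ before and after it. The optimality condition in Step 2 is

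$$
A_i^{\mathsf T}g_i^k+h^{-1}D_i(u_i-x_i^k)\in\eta\,\partial f_i(x_i^k).
$$

With $\rho=w/h$, we have

$$
\rho\langle D_i(u_i-x_i^k),x_i^k-x_i^*\rangle=\tfrac12\|u_i-x_i^*\|_{D_i}^2-\tfrac12\|u_i^+-x_i^*\|_{D_i}^2-\tfrac{\rho(2-\rho)}2\|u_i-x_i^k\|_{D_i}^2.
$$

The last term can be dropped, because either $D_i=0$, or $D_i\succeq0$ and $\rho\le2$. Put $y_i^*=A_ix_i^*$. For every $\lambda$, the subgradient inequality gives

$$
\begin{aligned}
&w\big[\eta f_i(x_i^k)-\eta f_i(x_i^*)-\langle\lambda,A_ix_i^k-y_i^*\rangle\big]\\
&\qquad\le w\langle g_i^k-\lambda,A_ix_i^k-y_i^*\rangle+\tfrac12\|u_i-x_i^*\|_{D_i}^2-\tfrac12\|u_i^+-x_i^*\|_{D_i}^2.
\end{aligned}
$$

Sum over all updates, and use convexity and $\Psi_n(y^*,\lambda)\ge0$. Since $\|A_ix_i^*\|^2+\|x_i^*\|_{D_i}^2\le\|x_i^*\|^2$, we obtain

$$
\ell\big[\eta\theta(\hat x)-\eta\theta(x^*)-\langle\lambda,\mathcal A\hat x-b\rangle\big]\le\tfrac12\|x^*\|^2+\tfrac12\|\lambda\|^2.
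$$

Choose $\lambda$ of norm $R=\eta M$ opposite to $\mathcal A\hat x-b$. Then $\ell\eta\operatorname{Err}(\hat x)\le R^2$. □

**Lemma 4.** *Let $\alpha\in\mathbb R$, $w\ge0$ and $h=\max\{-\alpha,\alpha+w\}$. Then $w\le2h$, and for all $\zeta,\lambda\in\mathbb R$,*

$$
\zeta^2-2\alpha\zeta\lambda+h^2\lambda^2\ge\frac w{2h}(\zeta+h\lambda)^2,
$$

*where the right side is read as zero if $w=0$.*

*Proof.* We have $h=w/2+|\alpha+w/2|$. For $w>0$, the difference of the two sides is $(1-\frac w{2h})(\zeta\pm h\lambda)^2$ for a suitable sign. For $w=0$, the left side is $(\zeta-\alpha\lambda)^2$. □

### 3.2 The rate can be guaranteed by a periodic schedule

Divide the blocks into $t$ groups of size $q_t$ and $t+1$ groups of size $q_{t+1}$. In each round, select one group from each family, cycling through both families. Then $|S_k|=q$, and block $i$ is selected periodically with a period $p_i\le T$. Extend this schedule to all $k\in\mathbb Z$, and let

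$$
\widehat W_i^k=\max\{j\le k:\ i\in S_j\}+p_i/2.
$$

For $\Gamma>0$, define the nondecreasing, $\Gamma^{-1}$-Lipschitz function

$$
\chi(s)=\Gamma^{-1}\min\big\{\max\{s-T/2,\,0\},\ n-T+1\big\},
$$

and set $W_i^k=\chi(\widehat W_i^k)$. Since $\widehat W_i^0\le T/2$ and $\widehat W_i^n\ge n+1-T/2$, we have

$$
W_i^0=0,\qquad W_i^n=\ell=(n-T+1)/\Gamma. \tag{7}
$$

The weights are $w_{ik}=W_i^k-W_i^{k-1}$.

**Theorem 2.** *Let $n\ge T$.*

1. *Take $\Gamma=C$ and $h_{ik}=\max\{\chi(k)-W_i^{k-1},\,W_i^k-\chi(k)\}$. Then Algorithm 1 gives $\operatorname{Err}(\hat x)\le CMR/(n-T+1)$ in both settings.*
2. *For $q=1$, take $\Gamma=C_0$ and $h_{ik}=\max\{-\omega_i^{k-1},\omega_i^k\}$. Then the exact version gives $\operatorname{Err}(\hat x)\le C_0MR/(n-m+1)$ in setting E.*

*Proof.* By Lemma 3 and (7), only admissibility has to be checked.

*Part 1.* Suppose that block $i$ was last selected in round $k-j$, where $0\le j<p_i$. The Lipschitz property of $\chi$ gives $h_{ik}\le|p_i/2-j|/C$. For each period $p$ and each $j$ there are $q_p$ such blocks, and

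$$
\sum_{j=0}^{p-1}(p/2-j)^2=\frac{p(p^2+2)}{12}.
$$

Hence $\sum_ih_{ik}^2\le1$. Put $\alpha_i=W_i^{k-1}-\chi(k)$. For scalars with $\sum_iy_i=0$,

$$
Q_{k-1}(y,\lambda)\ge\sum_i\big(y_i^2-2\alpha_iy_i\lambda+h_{ik}^2\lambda^2\big).
$$

Lemma 4 now gives (6) and $w_{ik}\le2h_{ik}$.

*Part 2.* The coordinates of $\widehat W^k$ are $m$ numbers with unit spacing. Therefore

$$
\|\omega^k\|^2=\frac1m\sum_{i<j}(W_i^k-W_j^k)^2\le\frac{m(m^2-1)}{12C_0^2}=1.
$$

Let $S_k=\{i\}$ and $w=w_{ik}$. Project the $i$th coordinate vector onto the hyperplane $\sum_jy_j=0$, and write the result as $\varrho v$ with $\|v\|=1$ and $\varrho>0$. Then $\omega^k=\omega^{k-1}+w\varrho v$.

Decompose $y=\zeta v+y^\perp$ and $\omega^{k-1}=\alpha v+\omega^\perp$ orthogonally. Then $y_i=\varrho\zeta$. With $H=\max\{-\alpha,\alpha+w\varrho\}$, we have $h_{ik}=\varrho H$. The bounds on $\|\omega^{k-1}\|$ and $\|\omega^k\|$ give $H^2+\|\omega^\perp\|^2\le1$. Minimizing over $y^\perp$ and applying Lemma 4, we get

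$$
Q_{k-1}(y,\lambda)\ge\zeta^2-2\alpha\zeta\lambda+H^2\lambda^2\ge\frac{w\varrho}{2H}(\zeta+H\lambda)^2=\frac w{2h_{ik}}(y_i+h_{ik}\lambda)^2.
$$

This is (6). □

### 3.3 A better rate cannot be guaranteed by adaptive selection

We treat three cases together, using a switch $\kappa\in\{0,1\}$ and a constant $\Gamma$.

| Case | Setting | Restriction | $\kappa$ | $\Gamma$ |
|---|---|---|---|---|
| (a) | L | none | 1 | $C$ |
| (b) | E | $q\ge2$ divides $m$ | 1 | $C$ |
| (c) | E | $q<m$ | 0 | $C_0$ |

Let $S_k$ now be the set of blocks that an arbitrary method queries in round $k$, enlarged if necessary to exactly $q$ elements. We call these blocks *selected*.

#### 3.3.1 An online exchange procedure

A *profile* is a triple $(\varphi,a,d)$. Here $a<d$ are integers, called the *start* and the *deadline*, and $\varphi:\mathbb Z\to[0,\infty)$ vanishes outside $\{a,\dots,d-1\}$. A profile will describe the part of a block that is revealed in round $d$, if that block was previously selected in round $a$. Its *load* in round $k$ is

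$$
L_k(\varphi)=(\varphi(k)-\varphi(k-1))^2+\kappa\big(\mathbf 1_{\{a=k\}}\varphi(k)^2+\mathbf 1_{\{d=k\}}\varphi(k-1)^2\big).
$$

We begin with a fixed family of *planned* profiles. For every $a\in\mathbb Z$ and $p\in\{t,t+1\}$, it contains $q_p$ profiles with start $a$, deadline $a+p$, and values

$$
\varphi(a+j)=\begin{cases}j(p-1-j)+p/2,&\kappa=1,\\ j(p-j),&\kappa=0,\end{cases}\qquad 0\le j<p.
$$

For one such profile, direct summation gives

$$
\sum_kL_k(\varphi)=2\sum_k\varphi(k)=\begin{cases}p(p^2+2)/3,&\kappa=1,\\ p(p^2-1)/3,&\kappa=0.\end{cases}
$$

The family is invariant under integer shifts. Summing over the planned profiles and using (4), we find that for every $k$,

$$
\sum_\varphi\varphi(k)=2\Gamma^2,\qquad\sum_\varphi L_k(\varphi)=4\Gamma^2. \tag{8}
$$

The planned profiles also have the following boundary property.

**(B)** In case (b), $\varphi\ge t/2$ on $\{a,\dots,d-1\}$, with equality at $a$ and at $d-1$. In case (c), $\varphi(a)=0$. Nothing is required in case (a).

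The next lemma adapts the classical fact that replacing two functions by their minimum and maximum does not increase the Dirichlet energy.

**Lemma 5 (Exchange).** *Let $(\varphi,a,d)$ and $(\psi,a',d')$ be profiles with $a\le a'<d\le d'$. Replace them by*

$$
(\min\{\varphi,\psi\},\,a',\,d)\qquad\text{and}\qquad(\max\{\varphi,\psi\},\,a,\,d').
$$

*These are profiles with the same pointwise sum. Their total load does not increase in any round, and property (B) is preserved.*

*Proof.* The claims about supports and sums are immediate.

Consider the pairs $(\varphi(k-1),\psi(k-1))$ and $(\varphi(k),\psi(k))$. Sorting both pairs in the same order does not decrease their inner product, so it does not increase their squared distance. This handles the first term of $L_k$.

Next consider the terms at the starts. If $a=a'$, the two starting values are only permuted. If $a<a'$, the maximum equals $\varphi(a)$ at $a$, and the minimum is at most $\psi(a')$ at $a'$. The terms at the deadlines are treated symmetrically.

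In case (c), $\psi(a')=0$ and $\varphi(a)=\psi(a)=0$, so (B) is preserved. In case (b), the two supports overlap, and the new supports are their intersection and their union. Both new functions are at least $t/2$ on their supports. At each endpoint of the intersection, one old function equals $t/2$ and the other is at least $t/2$. At each endpoint of the union, one equals $t/2$ and the other is $0$ or $t/2$. Thus (B) is preserved. □

**Lemma 6 (Online assignment).** *Let $S_1,\dots,S_n$ be any sets of $q$ blocks. Write $k_1<\dots<k_r$ for the rounds in which block $i$ is selected, where $r=r_i$ may be zero. One can assign to each block $i$ profiles $\varphi_{i0},\dots,\varphi_{ir}$, all satisfying (B), with the following properties.*

1. *For $1\le j\le r$, the deadline of $\varphi_{i,j-1}$ and the start of $\varphi_{ij}$ both equal $k_j$. The first start is at most $0$, and the last deadline exceeds $n$.*
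2. *A profile with deadline $k\le n$ depends only on $S_1,\dots,S_k$.*
3. *$\sum_{i,j}\varphi_{ij}(k)=2\Gamma^2$ for $0\le k\le n$, and $\sum_{i,j}L_k(\varphi_{ij})\le4\Gamma^2$ for $1\le k\le n$.*

*Proof.* We maintain a list of the $m$ blocks, each holding one *open* profile. Before round $k$, the following invariant holds.

- Starts and deadlines are both nondecreasing along the list.
- Each start is less than $k$. It is the last round in which the holder was selected, if there was one, and it is at most $0$ otherwise.
- The multiset of deadlines is that of the planned profiles with $a<k\le d$.

In particular, exactly the first $q$ positions have deadline $k$.

There are $\sum_ppq_p=m$ planned profiles with $a<1\le d$. Sort them by start, breaking ties by deadline, and give one to each block. The two periods differ by one, so the deadlines are sorted as well. This establishes the invariant for $k=1$.

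When $S_k$ is announced, repeat the following step as long as possible. Find an unselected block immediately followed by a selected block, and apply Lemma 5 to their profiles. Give the minimum to the selected block and the maximum to the unselected block, and interchange their positions.

Each step leaves every block with its start and every position with its deadline. Moreover, the unselected block already preceded the selected one at the beginning of the round, since selected blocks only move forward. Hence $a\le a'<k\le d\le d'$ at each step, as Lemma 5 requires.

The process ends with the selected blocks in the first $q$ positions, so their profiles have deadline $k$. Declare these profiles *closed*; they are never changed again. Move the selected blocks to the end of the list, and give them the $q$ planned profiles with start $k$, shorter periods first. The unselected blocks have kept their relative order, and their deadlines are at most $k+t$. The invariant therefore holds before round $k+1$.

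After round $n$, take all closed and open profiles. Properties 1 and 2 hold by construction. This family arises by exchanges from the planned profiles with $a\le n$ and $d\ge1$. Property 3 and (B) therefore follow from (8) and Lemma 5. □

#### 3.3.2 The hard instance

We now turn the profiles into a feasibility problem. The way of hiding directions is the resisting-oracle technique of Nemirovsky and Yudin [14]. The idea of assigning parts of an instance to the components during the run appears in [12].

Let $H=\bigoplus_{k=1}^{n+1}H_k$, where $H_k=\mathbb Re_k\oplus\mathbb R^2$ and $e_k$ is a unit vector. For $i\in S_k$, let $\nu_{ik}$ be $\kappa$ times a $q$th root of unity in the $\mathbb R^2$ summand of $H_k$. Use each root once, in increasing order of $i$.

To a profile $(\varphi_{ij},a,d)$ from Lemma 6, associate the vector

$$
z_{ij}=\sum_{k=1}^n\big(\varphi_{ij}(k)-\varphi_{ij}(k-1)\big)e_k+\mathbf 1_{\{a\ge1\}}\varphi_{ij}(a)\nu_{ia}+\mathbf 1_{\{d\le n\}}\varphi_{ij}(d-1)\nu_{id}.
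$$

Fix $\delta>0$, and add $\delta\beta_ie_{n+1}$ to the last vector $z_{ir_i}$ of each block, where $\beta=(m-1,-1,\dots,-1)$. Finally, put $\xi=e_1+\dots+e_n$.

**Lemma 7.** *The vectors $z_{ij}$ have the following properties.*

1. *For each $i$, the vectors $z_{i0},\dots,z_{ir_i}$ are pairwise orthogonal.*
2. *$\sum_{i,j}\|z_{ij}\|^2\le4\Gamma^2n+\delta^2m(m-1)$.*
3. *The sum $\sum_{i,j}z_{ij}$ is orthogonal to every $e_k$. In cases (b) and (c), it is zero.*
4. *If $r_i\ge1$, then $\langle\xi,z_{i0}\rangle=-\varphi_{i0}(0)$, and $\langle\xi,z_{ij}\rangle=0$ for $0<j<r_i$. Moreover, $\sum_i\varphi_{i0}(0)=2\Gamma^2$.*

*Proof.* Two vectors of the same block can both have components in $H_k$ only if they are consecutive and $i\in S_k$. These components are

$$
-\varphi_{i,j-1}(k-1)\,(e_k-\nu_{ik})\qquad\text{and}\qquad\varphi_{ij}(k)\,(e_k+\nu_{ik}).
$$

They are orthogonal if $\kappa=1$. If $\kappa=0$, the second vanishes by (B). This proves part 1.

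For $k\le n$, the squared norm of the $H_k$ component of $z_{ij}$ is $L_k(\varphi_{ij})$. Part 2 follows from Lemma 6.

The $e_k$ components of the sum vanish because $\sum_{i,j}\varphi_{ij}$ is constant on $\{0,\dots,n\}$ and $\sum_i\beta_i=0$. In case (c) there are no other components. In case (b), property (B) shows that the remaining component in $H_k$ is $t\sum_{i\in S_k}\nu_{ik}$, which is zero because $q\ge2$. This proves part 3.

Finally, $\langle\xi,z_{ij}\rangle=\varphi_{ij}(n)-\varphi_{ij}(0)$. Only the first profile of a block can be nonzero at $0$, and only the last can be nonzero at $n$. Part 4 follows from Lemma 6. □

**Theorem 3.** *In each of the cases (a)–(c), and for every $n\ge1$, every deterministic $q$-processor method has worst-case error at least $\Gamma MR/n$ after $n$ rounds.*

*Proof.* Let $D=2(n+1)+qn+m$. Every block space, and the constraint space, is $\mathbb R^D\times\mathbb R^D$. Take $b=0$. In case (a), let every $A_i$ be the orthogonal projection onto the first factor. In cases (b) and (c), let $A_i=I$, so that the two subproblems in (3) coincide. These data are given to the method in advance.

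We will choose a linear isometry $U:H\to\mathbb R^D\times\mathbb R^D$ that maps the $e_k$ into the first factor and the $\mathbb R^2$ summands into the second. Put

$$
c=\frac{R}{\sqrt{4\Gamma^2n+\delta^2m(m-1)}},\qquad V_i=cz_{i0}+\operatorname{span}\{z_{i1},\dots,z_{ir_i}\},
$$

and let $f_i$ be the indicator function of $UV_i$. The number $c$ does not depend on the schedule.

By Lemma 7, the point $x_i^*=cU\sum_jz_{ij}$ satisfies $\mathcal Ax^*=0$, $\theta(x^*)=0$ and $\|x^*\|\le R$. Thus (2) holds. By orthogonality, the answer to a query $(v,h)$ to block $i$ is

$$
U\Big(cz_{i0}+\sum_{j\ge1,\ z_{ij}\ne0}\frac{\langle z_{ij},U^{\mathsf T}v\rangle}{\|z_{ij}\|^2}\,z_{ij}\Big), \tag{9}
$$

together with the function value zero.

*Construction during the run.* Once the queries of round $k$ have been submitted, $S_k$ is known, and we perform round $k$ of Lemma 6. We then define $U$ on $H_k$ so that its image is orthogonal to all query points submitted so far and to the images of the earlier $H_j$. After the method outputs $\hat x$, we define $U$ on $H_{n+1}$ in the same way, requiring also orthogonality to all $\hat x_i$. The dimension $D$ permits these choices.

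For a query $v$ in round $k$, these choices ensure that $U^{\mathsf T}v\in H_1\oplus\dots\oplus H_{k-1}$. Hence the vectors $z_{ij}$ with start at least $k$ do not contribute to (9). Since $i\in S_k$, all other vectors of block $i$ come from profiles that are closed by round $k$. They are already fixed, and they lie in $H_1\oplus\dots\oplus H_k$. We can therefore evaluate (9) in round $k$, and the answer agrees with the completed instance. As the method is deterministic, running it on that instance reproduces the same queries and output.

*The error of the output.* If some $\hat x_i\notin UV_i$, the error is infinite. Otherwise, recall that $\hat x_i$ is orthogonal to $Ue_{n+1}$. Among the vectors of block $i$, exactly one, namely $z_{ir_i}$, has a nonzero $e_{n+1}$ component. So $r_i\ge1$, and $U^{\mathsf T}\hat x_i$ lies in $cz_{i0}+\operatorname{span}\{z_{ij}:0<j<r_i\}$.

Since $A_i^{\mathsf T}U\xi=U\xi$, part 4 of Lemma 7 gives

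$$
\langle U\xi,\mathcal A\hat x\rangle=-c\sum_i\varphi_{i0}(0)=-2c\Gamma^2.
$$

As $\|U\xi\|=\sqrt n$ and $\theta(\hat x)=0$, we conclude that

$$
\operatorname{Err}(\hat x)\ge\frac{2\Gamma^2MR}{\sqrt n\,\sqrt{4\Gamma^2n+\delta^2m(m-1)}}.
$$

Letting $\delta\downarrow0$ proves the claim. □

Theorems 2 and 3 together prove Theorem 1.

**Remark 1.** The hard instances have the Lagrange multiplier zero, so the lower bounds persist under any bound on the multiplier. The matrices are known to the method, so the bounds also cover greedy rules that use arbitrarily many matrix products.

**Remark 2.** In parts 1–3 of Theorem 1, the least number of rounds that guarantees error $\varepsilon$ lies between $\lceil\Gamma MR/\varepsilon\rceil$ and $\lceil\Gamma MR/\varepsilon\rceil+T-1$. Here $\Gamma=C$ in parts 1 and 2, and $\Gamma=C_0$ in part 3. One sweep over the blocks takes $T$ rounds, so adaptive selection saves less than one sweep over the fixed schedule of Section 3.2.

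## 4 Full Jacobian and two-group splittings

For $q=m$ we have $T=1$ and $C=\sqrt m/2$. The minimax error after $N$ Jacobi rounds is therefore exactly

$$
J_N=\frac{\sqrt m\,MR}{2N}
$$

in both settings. In this case Algorithm 1 has $w_{ik}=2h_{ik}$, which corresponds to the limiting relaxation factor $2$ in ergodic estimates for primal-dual methods [15].

**Corollary 1.** *In either setting, every deterministic method that solves at most $mN$ subproblems, with any adaptive order and grouping, has worst-case error at least*

$$
J_N\sqrt{\frac{m^2-1}{3m^2}}.
$$

*If $q\ge2$ and $m=tq$, the minimax error of $q$-processor methods after $tN$ rounds is*

$$
J_N\sqrt{\frac{t^2+2}{3t^2}}\,\big(1+O(1/N)\big).
$$

*Proof.* A method that solves at most $mN$ subproblems can be run on one processor in $mN$ rounds. Apply Theorem 1 with $q=1$, noting that $C\ge C_0$. The second claim follows from (5) with $C^2=m(t^2+2)/12$. □

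Thus, at equal work and for large $N$, two equal groups gain the factor $\sqrt2$ over Jacobi updating. Three groups gain $\sqrt{27/11}\approx1.57$, and the gain tends to $\sqrt3$ as the number of groups grows.

**Corollary 2.** *Suppose that a deterministic method alternates between two fixed groups of sizes $m_1\ge m_2$, with $m_1\ge2$, and solves the subproblems of each group in parallel. In either setting, its worst-case error after $N$ sweeps is at least $\sqrt{m_1}\,MR/(2N)$.*

*Proof.* Let the functions of the second group be the indicator of $\{0\}$. What remains is a method with $N$ rounds for $m_1$ blocks. Apply Theorem 3 with $m=q=m_1$. □

This covers the method of [1] for every choice of its parameters. For three blocks, the groupings $(2,1)$ and $(1,2)$ tested in [1] use two processors, and their worst-case error after an even number $n$ of rounds is at least $\sqrt2\,MR/n$. With the same two processors, Algorithm 1 updates one block in every round and alternates the other two. It guarantees the error $\frac{\sqrt5}2MR/(n-1)$, which is smaller for all $n\ge5$.

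## 5 Brief conclusion

We have determined, to within one sweep, the deterministic complexity of problem (1) under (2), allowing the blocks to be selected adaptively. The result covers every number $q\le m$ of processors for linearized subproblems, and every $q$ dividing $m$ for exact subproblems. In these cases a fixed periodic schedule attains the optimal constant.

For exact subproblems with $q$ not dividing $m$, we have only located the constant between $C_0$ and $C$. The lower bounds use dimensions that grow with $n$, and they do not apply to randomized methods. The upper bounds concern a weighted average of the iterates, and they use $n$ and the ratio $R/M$. It remains open to find the sharp randomized constant, and the sharp trade-off between rounds and total work when the group sizes may vary adaptively without a fixed cap.
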